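# A Short Convergence Proof for Flexible ADMM on Nonconvex Consensus and Sharing Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hong, Luo and Razaviyayn showed that ADMM with randomized or essentially cyclic block selection has only stationary limit points on nonconvex consensus and sharing problems, almost surely in the randomized case. If the constraint sets are compact, the iterates approach the stationary set. Their assumptions are Lipschitz gradients for the smooth terms, convexity of the nonsmooth terms and constraint sets, an objective bounded below, and a sufficiently large stepsize. We give a short, self-contained proof under the same assumptions and stepsize bounds. It combines their descent estimate with one triangle inequality, which bounds the distance from the iterate to the set of points at which a given block is optimal. The same inequality serves both selection rules and both problems. The proof uses no virtual iterates, no martingale convergence theorem, and no continuity of the subproblem solutions.

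## 1. INTRODUCTION

The alternating direction method of multipliers (ADMM) applies to problems whose variable blocks are coupled by a linear constraint:

$$
\min\ \sum_{k=1}^K g_k(x_k)+\ell(x_1,\dots,x_K)\qquad\text{s.t.}\quad \sum_{k=1}^K A_kx_k=q,\quad x_k\in X_k. \tag{1.1}
$$

It minimizes the augmented Lagrangian in one block at a time and then takes an ascent step in the multiplier. In the *flexible* ADMM, each iteration updates only a subset of the blocks. Hong, Luo and Razaviyayn [1, Theorems 2.1 and 3.1] established its convergence for two nonconvex instances of (1.1), consensus and sharing. The subsets may be random or essentially cyclic.

The only proof we know that addresses the full statement is in their journal paper [2]. It first shows that the augmented Lagrangian decreases and is bounded below. Most of the remaining work arises because a short step says nothing about a block that was not selected. For the randomized rule, [2] introduces five sequences of virtual iterates and applies the supermartingale convergence theorem. For the essentially cyclic rule, it uses a separate argument and passes to the limit in subgradient inequalities at shifted times. The limit-point analysis for consensus is written out only for the second rule.

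Other analyses of nonconvex ADMM allow more general objectives or sharpen the stepsize, but update every block in every iteration [3–5]. Among these, Themelis and Patrinos [5] simplify the theory by means of an envelope function. The federated analyses [6, 7] treat i.i.d. sampling with the central block updated in every round, and [8] treats clients that are selected in every window.

Closest in scope is the work of Latafat, Themelis and Patrinos [9] on a different algorithm, the block proximal gradient method. They prove descent independently of the selection rule. They then use a supermartingale theorem for the randomized rule and Lipschitz continuity of the proximal map for the essentially cyclic one. For randomized block proximal methods, Yang [10] uses virtual residuals and a conditional Borel–Cantelli lemma.

The simplification here comes from measuring optimality differently. The proofs in [2, 9, 10] ask how far block $k$ would move if it were updated now. We instead take the distance, in the whole primal-dual space, from the iterate to the set $Z_k$ of points at which block $k$ is optimal. The algorithm passes through $Z_k$ whenever it selects $k$. So this distance is at most the length of the path up to the next selection. That observation, Lemma 2.1, replaces both rule-specific arguments.

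The other ingredients are not new. The descent estimate in Lemma 2.2 is due to [1, 2], and we prove it again in full. Summing steps over a window, passing through the intermediate points of a sweep, and averaging over the selection are standard in block-coordinate analysis [9, 11]. Lemma 2.1 is analogous to the classical estimate for projection methods that visit each set regularly [12].

**Conventions.** All spaces are Euclidean. A convex function may take the value $+\infty$, but it is lower semicontinuous and finite somewhere on its constraint set. This includes all real-valued convex functions. Minimizing in a block means minimizing the sum of the terms that contain that block.

We use two textbook inequalities. If $\phi$ is strongly convex with modulus $\gamma$ on a convex set and $u^+$ minimizes it there, then every $u$ in the set satisfies

$$
\phi(u)-\phi(u^+)\ \ge\ \tfrac{\gamma}{2}\|u-u^+\|^2. \tag{1.2}
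$$

If $\nabla g$ is $L$-Lipschitz, then

$$
g(v)\ \le\ g(u)+\langle\nabla g(u),v-u\rangle+\tfrac L2\|v-u\|^2. \tag{1.3}
$$

## 2. THE NONCONVEX CONSENSUS PROBLEM

The consensus problem is to minimize $f(x)=\sum_{k=1}^K g_k(x)+h(x)$ over $x\in X$. Giving node $k$ its own copy $x_k$ of the variable leads to

$$
\min\ \sum_{k=1}^K g_k(x_k)+h(x)\qquad\text{s.t.}\quad x_k=x\ \ (1\le k\le K),\quad x\in X. \tag{2.1}
$$

Write $z=(x,\{x_k\},\{y_k\})$. The augmented Lagrangian is

$$
\mathcal L(z)=h(x)+\sum_{k=1}^K\Big(g_k(x_k)+\langle y_k,x_k-x\rangle+\frac{\rho_k}{2}\|x_k-x\|^2\Big).
$$

Block $0$ is $x$, and block $k\ge1$ is $x_k$.

> **Algorithm 1. Flexible ADMM for problem (2.1)**
>
> Fix any starting point $z^0$. In iteration $t+1$, select $\mathcal C^{t+1}\subseteq\{0,\dots,K\}$.
>
> If $0\in\mathcal C^{t+1}$, set
> $$x^{t+1}=\arg\min_{x\in X}\mathcal L(x,\{x_k^t\},\{y_k^t\}).$$
> Then, for each $k\ge1$ in $\mathcal C^{t+1}$, set
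> $$x_k^{t+1}=\arg\min_{u}\ g_k(u)+\langle y_k^t,u-x^{t+1}\rangle+\frac{\rho_k}{2}\|u-x^{t+1}\|^2,$$
> $$y_k^{t+1}=y_k^t+\rho_k(x_k^{t+1}-x^{t+1}).$$
> All other variables keep their values.

The node updates do not interact, so we may regard them as performed one after another. Let $\mathcal F_t$ be the $\sigma$-field generated by $z^0,\dots,z^t$. The two selection rules of [1] are as follows.

1. *Randomized rule:* $\Pr(k\in\mathcal C^{t+1}\mid\mathcal F_t)\ge p_{\min}>0$ for all $k$ and $t$.
2. *Essentially cyclic (EC) rule:* there is $T\ge1$ such that $\mathcal C^{t+1}\cup\dots\cup\mathcal C^{t+T}=\{0,\dots,K\}$ for all $t$. The case $T=1$ is the classical ADMM.

Let $E_k^t$ be the event that $k\in\mathcal C^{t+1}\cup\dots\cup\mathcal C^{t+T}$. We use the rules only through the inequality

$$
\Pr(E_k^t\mid\mathcal F_t)\ \ge\ p>0\qquad\text{for all }k,t. \tag{2.2}
$$

The randomized rule gives (2.2) with $T=1$ and $p=p_{\min}$. An EC schedule gives it with $p=1$ on a one-point probability space, where "almost surely" means "always".

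**Assumption A.**

- **A1.** Each $\nabla g_k$ is $L_k$-Lipschitz, $h$ is convex, and $X$ is closed and convex.
- **A2.** Each $x_k$ subproblem is strongly convex with modulus $\gamma_k$, where $\rho_k\gamma_k>2L_k^2$ and $\rho_k\ge L_k$.
- **A3.** $\underline f:=\inf_X f>-\infty$.

These are the hypotheses of [1]. The $x$ subproblem is strongly convex with modulus $\sum_k\rho_k$, so every update is well defined.

**Theorem 2.1** ([1, Theorem 2.1]). *Under Assumption A, Algorithm 1 has the following properties, deterministically for the EC rule and almost surely for the randomized rule.*

1. *$\|x_k^t-x^t\|\to0$ for $k=1,\dots,K$.*
2. *Every limit point $z^*$ of $(z^t)$ is a stationary solution of (2.1), that is,*
$$
\nabla g_k(x_k^*)+y_k^*=0,\quad x_k^*=x^*\quad(1\le k\le K),\qquad
x^*\in\arg\min_{u\in X}\ h(u)+\sum_{k=1}^K\langle y_k^*,x_k^*-u\rangle .
$$
3. *If $X$ is compact, the distance from $z^t$ to the set of stationary solutions tends to zero.*

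For the proof, put $\delta_t=\|z^{t+1}-z^t\|$ and, for $k=0,\dots,K$,

$$
Z_k=\{z:\ \text{block }k\text{ of }z\text{ minimizes }\mathcal L\text{ when the other entries of }z\text{ are fixed}\}.
$$

The minimization is over the block's constraint set, if it has one. Each $Z_k$ is nonempty. It is also closed, because the function being minimized is a lower semicontinuous function of the block alone plus a continuous function of $z$.

**Lemma 2.1.** *Under (2.2), for all $k$ and $n$,*

$$
\mathbb E\Big[\sum_{t\ge n}\operatorname{dist}^2(z^t,Z_k)\ \Big|\ \mathcal F_n\Big]\ \le\ \frac{T^2}{p}\ \mathbb E\Big[\sum_{t\ge n}\delta_t^2\ \Big|\ \mathcal F_n\Big]. \tag{2.3}
$$

*Proof.* On $E_k^t$, choose $s\in\{t,\dots,t+T-1\}$ with $k\in\mathcal C^{s+1}$. Let $w$ be the point reached in iteration $s+1$ immediately after the minimization in block $k$. Then $w\in Z_k$. Each entry of $w$ agrees with the corresponding entry of $z^s$ or of $z^{s+1}$, so $\|w-z^s\|\le\delta_s$. Hence $\operatorname{dist}(z^t,Z_k)\le\delta_t+\dots+\delta_s$, and Cauchy–Schwarz gives

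$$
\mathbf 1_{E_k^t}\operatorname{dist}^2(z^t,Z_k)\ \le\ T\,(\delta_t^2+\dots+\delta_{t+T-1}^2).
$$

By (2.2), the expectation of the left side given $\mathcal F_t$ is at least $p\operatorname{dist}^2(z^t,Z_k)$. Take expectations given $\mathcal F_n$ and sum over $t\ge n$. Each $\delta_s^2$ occurs at most $T$ times, which gives (2.3). ∎

The second lemma bounds the right side of (2.3). Let $D$ be the set of points that satisfy one condition for each block:

$$
x\in X\cap\operatorname{dom}h,\qquad y_k=-\nabla g_k(x_k)\quad(1\le k\le K).
$$

**Lemma 2.2.** *Suppose that Assumption A and (2.2) hold.*

*(a) The iterates enter $D$ almost surely, and never leave it afterwards.*

*(b) There is a constant $c>0$ such that $z^n\in D$ implies $\sum_{t\ge n}\delta_t^2\le(\mathcal L(z^n)-\underline f)/c<\infty$.*

*Proof.* (a) When node $k$ is selected, its optimality condition reads

$$
0=\nabla g_k(x_k^{t+1})+y_k^t+\rho_k(x_k^{t+1}-x^{t+1})=\nabla g_k(x_k^{t+1})+y_k^{t+1}.
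$$

When block $0$ is selected, $x^{t+1}\in X\cap\operatorname{dom}h$. So selecting a block establishes its condition, and the other updates do not affect that condition. By (2.2), the probability that it fails shrinks by at least the factor $1-p$ every $T$ iterations, and therefore tends to zero.

(b) Let $z^t\in D$, and let $\Delta$ denote a change during iteration $t+1$. For a selected node $k$, the minimization lowers $\mathcal L$ by at least $\frac{\gamma_k}{2}\|\Delta x_k\|^2$, by (1.2). The dual step raises it by $\langle\Delta y_k,x_k^{t+1}-x^{t+1}\rangle=\|\Delta y_k\|^2/\rho_k$. Since $z^t,z^{t+1}\in D$, we have $\|\Delta y_k\|\le L_k\|\Delta x_k\|$. The net decrease is thus at least

$$
\Big(\frac{\gamma_k}{2}-\frac{L_k^2}{\rho_k}\Big)\|\Delta x_k\|^2\ \ge\ c_k\big(\|\Delta x_k\|^2+\|\Delta y_k\|^2\big),\qquad c_k:=\frac{\gamma_k/2-L_k^2/\rho_k}{1+L_k^2}>0. \tag{2.4}
$$

By (1.2), the $x$ update lowers $\mathcal L$ by at least $c_0\|\Delta x\|^2$, where $c_0=\frac12\sum_k\rho_k$. Hence $\mathcal L(z^t)-\mathcal L(z^{t+1})\ge c\,\delta_t^2$ with $c=\min_{0\le k\le K}c_k$.

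For $z\in D$, inequality (1.3) and $\rho_k\ge L_k$ give

$$
\mathcal L(z)=h(x)+\sum_{k=1}^K\Big(g_k(x_k)+\langle\nabla g_k(x_k),x-x_k\rangle+\frac{\rho_k}{2}\|x-x_k\|^2\Big)\ \ge\ f(x)\ \ge\ \underline f .
$$

Summing the decreases over $t\ge n$ proves (b). ∎

*Proof of Theorem 2.1.* On the event $\{z^n\in D\}\in\mathcal F_n$, Lemma 2.2(b) makes the right side of (2.3) finite. So $\sum_t\operatorname{dist}^2(z^t,Z_k)<\infty$ almost surely on that event. By Lemma 2.2(a), the union of these events over $n$ has probability one. Thus, almost surely,

$$
z^t\in D\ \text{ for all large }t,\qquad \operatorname{dist}(z^t,Z_k)\to0\ \text{ for }k=0,\dots,K. \tag{2.5}
$$

Fix a run that satisfies (2.5).

*Part 1.* The map $z\mapsto\nabla g_k(x_k)+y_k+\rho_k(x_k-x)$ is Lipschitz and vanishes on $Z_k$. It therefore tends to zero along $(z^t)$. On $D$ it equals $\rho_k(x_k-x)$.

*Part 2.* Part 1 gives $x_k^*=x^*$, and $z^t\in D$ gives $y_k^*=-\nabla g_k(x_k^*)$ in the limit. Since $Z_0$ is closed, $z^*\in Z_0$. This says that $x^*$ minimizes $\phi(u)+c_0\|u-x^*\|^2$ over $X$, where $\phi(u)=h(u)+\sum_k\langle y_k^*,x_k^*-u\rangle$. Compare $x^*$ with $x^*+\theta(u-x^*)$ for $u\in X$ and $0<\theta\le1$. By convexity of $\phi$,

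$$
0\ \le\ \theta\big(\phi(u)-\phi(x^*)\big)+c_0\theta^2\|u-x^*\|^2 .
$$

Dividing by $\theta$ and letting $\theta\to0$ gives $\phi(u)\ge\phi(x^*)$.

*Part 3.* If $X$ is compact, then $(x^t)$ is bounded. So is $(x_k^t)$, by Part 1. So is $(y_k^t)$, because eventually $y_k^t=-\nabla g_k(x_k^t)$. Every subsequence of $(z^t)$ therefore has a further subsequence that converges, and its limit is stationary by Part 2. Hence the distance to the stationary set tends to zero. ∎

**Remark 2.1.** Only the marginal selection probabilities enter the proof, so the choices of different blocks may be arbitrarily correlated.

**Remark 2.2.** The journal version [2, Theorem 2.4] selects all blocks in the first iteration and conditions the randomized rule on $z^t$ alone. The proof covers that version too. There $z^1\in D$ is deterministic, and we may condition on $z^t$ in Lemma 2.1 and then take plain expectations. This gives

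$$
\sum_{t\ge1}\mathbb E\operatorname{dist}^2(z^t,Z_k)\ \le\ \frac{T^2}{pc}\big(\mathcal L(z^1)-\underline f\big),
$$

which implies (2.5).

## 3. THE NONCONVEX SHARING PROBLEM

The sharing problem is to minimize $f(x_1,\dots,x_K)=\sum_k g_k(x_k)+\ell\big(\sum_kA_kx_k\big)$ over $x_k\in X_k$. With a separate variable for the argument of $\ell$, it becomes

$$
\min\ \sum_{k=1}^K g_k(x_k)+\ell(x)\qquad\text{s.t.}\quad\sum_{k=1}^KA_kx_k=x,\quad x_k\in X_k. \tag{3.1}
$$

Write $z=(x,\{x_k\},y)$ and $v=\sum_kA_kx_k$. The augmented Lagrangian is now

$$
\mathcal L(z)=\sum_{k=1}^Kg_k(x_k)+\ell(x)+\langle y,x-v\rangle+\frac\rho2\|x-v\|^2 .
$$

> **Algorithm 2. Flexible ADMM for problem (3.1)**
>
> Fix any starting point $z^0$. In iteration $t+1$, select $\mathcal C^{t+1}\subseteq\{0,\dots,K\}$.
>
> For $k=1,\dots,K$ in order, if $k\in\mathcal C^{t+1}$, set
> $$x_k^{t+1}=\arg\min_{u\in X_k}\ g_k(u)-\langle y^t,A_ku\rangle+\frac\rho2\Big\|x^t-\sum_{j<k}A_jx_j^{t+1}-A_ku-\sum_{j>k}A_jx_j^t\Big\|^2.$$
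> Then, if $0\in\mathcal C^{t+1}$, set
> $$x^{t+1}=\arg\min_u\ \ell(u)+\langle y^t,u\rangle+\frac\rho2\|u-v^{t+1}\|^2,\qquad y^{t+1}=y^t+\rho(x^{t+1}-v^{t+1}).$$
> All other variables keep their values.

**Assumption B.**

- **B1.** $\nabla\ell$ is $L$-Lipschitz, and each $X_k$ is closed and convex.
- **B2.** The $x_k$ subproblems and the $x$ subproblem are strongly convex with moduli $\gamma_k>0$ and $\gamma>0$, where $\rho\gamma>2L^2$ and $\rho\ge L$.
- **B3.** $f$ has a finite infimum $\underline f$ on $\prod_kX_k$.
- **B4.** Each $g_k$ is convex or continuously differentiable.

In [1], each $A_k$ also has full column rank, and the smooth $g_k$ satisfy a Lipschitz condition. Given B2, the proof needs neither.

**Theorem 3.1** ([1, Theorem 3.1]). *Under Assumption B, Algorithm 2 has the following properties, deterministically for the EC rule and almost surely for the randomized rule.*

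1. *$\big\|\sum_kA_kx_k^t-x^t\big\|\to0$.*
2. *Every limit point $z^*$ of $(z^t)$ is a stationary solution of (3.1). That is, $x_k^*\in X_k$, $\sum_kA_kx_k^*=x^*$, $\nabla\ell(x^*)+y^*=0$, and*
$$
\begin{aligned}
&x_k^*\in\arg\min_{u\in X_k}\ g_k(u)-\langle y^*,A_ku\rangle&&\text{if }g_k\text{ is convex},\\
&\langle\nabla g_k(x_k^*)-A_k^{\mathsf T}y^*,\,u-x_k^*\rangle\ge0\quad\forall u\in X_k&&\text{otherwise}.
\end{aligned}
$$
3. *If every $X_k$ is compact, the distance from $z^t$ to the set of stationary solutions tends to zero.*

Part 1 corrects a misprint in [1], where the consensus residual $\|x_k^t-x^t\|$ appears instead. That quantity need not vanish even when the dimensions agree: take $K=2$, $A_1=A_2=1$ and $X_1=X_2=\{1\}$, so that $x^t\to2$.

*Proof.* Define $\delta_t$ and the closed sets $Z_k$ as before, using the new $\mathcal L$. Lemma 2.1 holds unchanged. Its proof used only (2.2), exact minimization in each selected block, and the fact that a variable changes at most once per iteration.

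Let $D$ be defined by $x_k\in X_k\cap\operatorname{dom}g_k$ for $1\le k\le K$ and $y=-\nabla\ell(x)$. The pair $(x,y)$ is updated exactly like a node in Section 2, with function $\ell$ and with $v$ in the role of the consensus variable. So the proof of Lemma 2.2(a) applies, and (2.4) holds for this pair with constants $\gamma,L,\rho$. By (1.2), each $x_k$ update from a point of $D$ lowers $\mathcal L$ by at least $\frac{\gamma_k}{2}\|\Delta x_k\|^2$. For $z\in D$, inequality (1.3) gives

$$
\mathcal L(z)=\sum_kg_k(x_k)+\ell(x)+\langle\nabla\ell(x),v-x\rangle+\frac\rho2\|v-x\|^2\ \ge\ \sum_kg_k(x_k)+\ell(v)\ \ge\ \underline f .
$$

Thus Lemma 2.2(b) holds as well, and (2.5) follows as before. Fix a run that satisfies (2.5).

*Part 1.* The Lipschitz map $z\mapsto\nabla\ell(x)+y+\rho(x-v)$ vanishes on $Z_0$, so it tends to zero along $(z^t)$. On $D$ it equals $\rho(x-v)$.

*Part 2.* The two equations follow in the limit from Part 1 and from $z^t\in D$. Put $\phi_k(u)=g_k(u)-\langle y^*,A_ku\rangle$. Since $z^*\in Z_k$ and $v^*=x^*$, the point $x_k^*$ minimizes $\phi_k(u)+\frac\rho2\|A_k(u-x_k^*)\|^2$ over $X_k$. For $u\in X_k$ and $0<\theta\le1$, it follows that

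$$
\frac{\phi_k\big(x_k^*+\theta(u-x_k^*)\big)-\phi_k(x_k^*)}{\theta}\ \ge\ -\frac{\rho\theta}{2}\|A_k(u-x_k^*)\|^2 .
$$

Let $\theta\to0$. If $g_k$ is convex, the left side is at most $\phi_k(u)-\phi_k(x_k^*)$. If $g_k$ is differentiable, it tends to $\langle\nabla\phi_k(x_k^*),u-x_k^*\rangle$. This gives the two stated conditions.

*Part 3.* Compactness bounds each $(x_k^t)$. Part 1 then bounds $(x^t)$, and the eventual identity $y^t=-\nabla\ell(x^t)$ bounds $(y^t)$. The sequence is bounded and all its limit points are stationary, so its distance to the stationary set tends to zero. ∎

## REFERENCES

[1] M. Hong, Z.-Q. Luo and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *Proc. IEEE ICASSP*, 2015.

[2] M. Hong, Z.-Q. Luo and M. Razaviyayn, same title, *SIAM J. Optim.* 26 (2016), 337–364. Numbering follows arXiv:1410.1390.

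[3] G. Li and T. K. Pong, "Global convergence of splitting methods for nonconvex composite optimization," arXiv:1407.0753.

[4] Y. Wang, W. Yin and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," arXiv:1511.06324.

[5] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results," arXiv:1709.05747.

[6] Q. Tran-Dinh, N. H. Pham, D. T. Phan and L. M. Nguyen, "FedDR – Randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization," arXiv:2103.03452.

[7] H. Wang, S. Marella and J. Anderson, "FedADMM: A federated primal-dual algorithm allowing partial participation," arXiv:2203.15104.

[8] S. Zhou and G. Y. Li, "Federated learning via inexact ADMM," arXiv:2204.10607.

[9] P. Latafat, A. Themelis and P. Patrinos, "Block-coordinate and incremental aggregated proximal gradient methods for nonsmooth nonconvex problems," arXiv:1906.10053.

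[10] W. Yang, "Randomized block and parallel proximal linearization without mandatory sweeps," arXiv:2612.27491.

[11] P. Tseng, "Convergence of a block coordinate descent method for nondifferentiable minimization," *J. Optim. Theory Appl.* 109 (2001), 475–494.

[12] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review* 38 (1996), 367–426.
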